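\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{\bf An Elementary Error Bound for\\ Additive Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive Gaussian processes are used to emulate computer codes with many inputs. Chen and Tuo state that, under an additive Mat\'ern correlation of smoothness $\nu$, the expected uniform prediction error can be $O(n^{-\nu}\sqrt{\log n})$ in every dimension, and they name Latin hypercubes as suitable designs. We give a short proof of this rate for all $\nu>0$, using Lagrange interpolation, Parseval's identity and geometric series. It needs no reproducing kernel Hilbert space, entropy integral or concentration theorem, and it also yields a Gaussian tail bound. The rate holds for one-factor-at-a-time designs and for an explicit Latin hypercube design of every size. It does not hold for all Latin hypercube designs, as a simple example shows.
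\end{abstract}

\section{Introduction}\label{sec:intro}

Expensive computer simulations are commonly replaced by surrogate models fitted to a limited number of runs, and Gaussian process regression is a standard way to build them \citep{santner}. With an isotropic correlation function, its rate of convergence deteriorates as the number of inputs grows. Additive correlation functions \citep{duvenaud,durrande} give up interactions between the inputs in order to avoid this loss.

The uniform prediction error is well understood for isotropic Mat\'ern processes. \cite{buslaev} obtain the rate $n^{-\nu}\sqrt{\log n}$ on an interval using splines. For scattered designs, \cite{wang} bound the uniform error in terms of the largest predictive variance, by means of scattered data approximation theory, a maximal inequality for Gaussian processes and the Borell--TIS inequality. They then invoke the variance bound of \cite{wu}. Matching lower bounds are due to \cite{tuo}. For additive Mat\'ern processes, the main theoretical result of \citet[Sections 1 and 2.2]{chen} is that the univariate rate can be attained in any dimension, by a design with good projections such as a Latin hypercube.

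In this work, we prove this result directly from the spectral density. Two short lemmas replace all the tools listed above and give the rate at once. One further telescoping sum gives it on a Latin hypercube design, where the univariate theory cannot simply be applied to each coordinate because the additive components are not observed separately. We take the statement from the main text of \cite{chen}. Their supplement, which contains their formal statement and proof, was not available to us, so our comparison of methods is with \cite{wang} and \cite{wu}. If the statement is read as a claim about \emph{every} Latin hypercube design, it is false; see Proposition~\ref{prop:diag}.

Several ingredients are classical. Inserting weights that reproduce polynomials into a Fourier integral is the idea of \cite{wu}, and the dyadic expansion that controls the supremum is Kolmogorov's. Exact linear relations among the values of an additive process are discussed by \cite{durrande}. Our design uses the shuffle-exchange permutations \citep{stone}, and its analysis is modelled on the unit flow of finite energy in a binary tree \citep{doyle}.

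Section~\ref{sec:review} fixes the model and explains why good projections do not suffice. Section~\ref{sec:main} states the theorem and ends with the algorithm for the design. Section~\ref{sec:discussion} comments on sharpness and scope. The full proof is in the Supplementary Materials at the end of this article.

\section{Review on additive Gaussian process regression}\label{sec:review}

Let $Z$ be a centered Gaussian process on $\Omega=[0,1]^d$ with covariance $\sigma^2\Phi(x-y)$, observed on a design $X=\{x_1,\ldots,x_n\}\subset\Omega$. The predictor and its uniform error are
\[
\hat Z(x)=\E\big(Z(x)\mid Z(x_1),\ldots,Z(x_n)\big)=r^T(x)K^{+}Y,
\qquad
\mathcal E=\sup_{x\in\Omega}|Z(x)-\hat Z(x)|.
\]
Here $r(x)=(\Phi(x-x_i))_i$, $Y=(Z(x_i))_i$, and $K^+$ is the inverse of $K=(\Phi(x_i-x_k))_{ik}$, or its pseudo-inverse if $K$ is singular.

Write $\|U\|_p=(\E|U|^p)^{1/p}$, and let $\rho(U)$ be the $L^2$ distance from a random variable $U$ to the linear span of the observations. Then $\rho$ is a seminorm, it vanishes on the observations, and $\rho(U)\le\|U\|_2$. Since $\hat Z(x)$ is the orthogonal projection of $Z(x)$ onto this span, $\|Z(x)-\hat Z(x)\|_2=\rho(Z(x))$.

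\subsection{Additive Mat\'ern correlation}

Write $x=(x_{(1)},\ldots,x_{(d)})$. Throughout, $\Phi(x)=d^{-1}\sum_{j=1}^d\Phi_1(x_{(j)})$, where $\Phi_1$ is the Mat\'ern correlation with smoothness $\nu>0$ and scale $\phi>0$:
\[
\Phi_1(t)=\int_{\mathbb R}e^{\ii\omega t}f(\omega)\,d\omega,
\qquad f(\omega)\propto(4\nu\phi^2+\omega^2)^{-\nu-1/2},
\qquad \Phi_1(0)=1.
\]
The letter $C$ denotes constants that depend only on $d,\nu,\phi$ and may change from line to line. Only the law of $Z$ matters, so we may take
\[
Z(x)=Z_1(x_{(1)})+\cdots+Z_d(x_{(d)}),
\]
where the $Z_j$ are independent centered Gaussian processes on $\mathbb R$ with
\begin{equation}\label{eq:spectral}
\Big\|\sum_k a_kZ_j(t_k)\Big\|_2^2
=\frac{\sigma^2}{d}\int_{\mathbb R}\Big|\sum_k a_ke^{\ii\omega t_k}\Big|^2f(\omega)\,d\omega,
\qquad f(\omega)\le C|\omega|^{-2\nu-1}.
\end{equation}
Put $\alpha=\min(\nu,1)/2$. Because $|e^{\ii\theta}-1|\le2|\theta|^\alpha$ and $\int|\omega|^{2\alpha}f(\omega)\,d\omega<\infty$, we have
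\begin{equation}\label{eq:holder}
\|Z(x)-Z(y)\|_2\le C\sigma|x-y|^\alpha,
\end{equation}
where $|\cdot|$ is the Euclidean norm. As usual, we work with the continuous version of $Z$.

\subsection{Latin hypercube designs: projections and limitations}

Call a subset of a segment \emph{$h$-dense} if every point of the segment is within $h$ of one of its points. We use Latin hypercube designs \citep{mckay} in their midpoint form: in each coordinate, the $n$ points take each value $(l-\frac12)/n$ exactly once, where $l=1,\ldots,n$ is called the \emph{level}. All one-dimensional projections are then $1/(2n)$-dense, which is the best possible. This alone does not even give consistency.

\begin{proposition}\label{prop:diag}
Let $d\ge2$ and $\one=(1,\ldots,1)$. For every $n$, the Latin hypercube design $x_i=n^{-1}(i-\frac12)\one$ has
$\E\,\mathcal E\ge\sigma\sqrt{2(1-\Phi_1(1))/(\pi d)}>0$.
\end{proposition}

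\begin{proof}
Let $x=(1,0,\ldots,0)$ and $y=(0,1,0,\ldots,0)$. Then $r(x)=r(y)$, so $\hat Z(x)=\hat Z(y)$ and $\mathcal E\ge|Z(x)-Z(y)|/2$. The variable $Z(x)-Z(y)$ is centered normal with variance $4\sigma^2(1-\Phi_1(1))/d$.
\end{proof}

\section{Uniform error bound for additive models}\label{sec:main}

In this section we give two kinds of designs that attain the univariate rate.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $\nu,\phi>0$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $0<h\le1$, and for each $j$ the design $X$ contains an $h$-dense subset of some unit segment in $\Omega$ parallel to the $j$th axis.
\item[(b)] $X$ is the $n$-point Latin hypercube design of Algorithm~\ref{alg}, and $h=1/n$.
\end{itemize}
Then
\begin{equation}\label{eq:main}
\|\mathcal E\|_p\le C\sigma h^\nu\sqrt p\qquad\text{for all }p\ge\log(e/h).
\end{equation}
\end{theorem}

For $n\ge d$, placing $\lfloor n/d\rfloor$ equally spaced points on each axis satisfies (a) with $h=d/n$. So in both cases the choice $p=\log(e/h)$ gives the rate stated by \cite{chen},
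\[
\E\sup_{x\in\Omega}|Z(x)-\hat Z(x)|\le C\sigma n^{-\nu}\sqrt{\log n}\qquad(n\ge2).
\]
Markov's inequality with $p=\log(e/h)+u^2$ gives the tail bound
\[
\mathbb P\Big(\mathcal E>C\sigma h^\nu\big(\sqrt{\log(e/h)}+u\big)\Big)\le e^{-u^2},\qquad u\ge0.
\]

In case (a), each component $Z_j$ is observed on an $h$-dense set up to an additive constant. A Latin hypercube forbids this, since no two runs share a coordinate. We therefore start from auxiliary points $v_a(s)/n$ that do share coordinates, and replace each by a short diagonal string of runs from which its response can be extrapolated. From now on,
\[
m=\lceil\nu+\tfrac12\rceil,\qquad B=(2d+1)m.
\]

\begin{algorithm}[H]
\caption{A Latin hypercube design with $n$ points}\label{alg}
If $n<2B$, return any Latin hypercube design. Otherwise proceed as follows.
\begin{enumerate}
\item Let $L\ge1$ be the integer with $B\le n/2^L<2B$, and let $T=\{\lfloor kn/2^L\rfloor:0\le k<2^L\}$. Label the elements of $T$ bijectively by the binary words of length $L$.
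\item For $b\in\{0,1\}$, let $\pi_b$ be the permutation of $T$ that acts on labels by
\[
(w_1,\ldots,w_L)\mapsto(w_2,\ldots,w_L,\;(w_1+b)\bmod 2).
\]
\item For $s\in T$, put $v_0(s)=s\one$. For $1\le j\le d$ and $b\in\{0,1\}$, let $v_{2j-1+b}(s)$ be $s\one$ with its $j$th entry replaced by $\pi_b(s)$.
\item Include the points
\[
x(s,a,i)=\frac{v_a(s)+(am+i-\frac12)\one}{n},\qquad s\in T,\quad 0\le a\le2d,\quad 1\le i\le m.
\]
\item Form the remaining points by matching the unused levels of the $d$ coordinates arbitrarily.
\end{enumerate}
\end{algorithm}

To see that the output is a Latin hypercube design, note that consecutive elements of $T\cup\{n\}$ differ by at least $B$ and at most $2B$. The $j$th level of $x(s,a,i)$ is $v_a(s)_{(j)}+am+i$, where $v_a(s)_{(j)}\in T$ and $1\le am+i\le B$. This level lies in $\{1,\ldots,n\}$ and determines $v_a(s)_{(j)}$, $a$ and $i$. It also determines $s$, because $s\mapsto v_a(s)_{(j)}$ is a permutation of $T$. Hence Step 4 uses no level twice.

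\section{Discussion}\label{sec:discussion}

No design improves on the rate of Theorem~\ref{thm:main}. For $d=1$, Theorem 3.3 of \cite{tuo} implies $\E\,\mathcal E\ge c\sigma n^{-\nu}\sqrt{\log n}$ with $c>0$ independent of $n$ and of the design; see \citet[Section 2.1]{chen}. For general $d$, reveal also the values $Z_1(x_{i(1)})$ and the whole of $Z_2,\ldots,Z_d$. Then $Z-\hat Z$ is the univariate prediction error of $Z_1$ plus an independent centered process, and Jensen's inequality carries the lower bound over. This remark is not used in the proof.

Two limitations remain. First, the rate is free of $d$ but the constant is not, and we have not optimized it. Second, we make no claim about random or maximin Latin hypercube designs. By Proposition~\ref{prop:diag}, a result for them would have to use more than their one-dimensional projections.

\section*{Supplementary Materials}

Here we prove Theorem~\ref{thm:main}. By scaling, we assume $\sigma=1$.

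\subsection*{S.1\quad Interpolation residuals}

Let $h>0$, and let $u_1,\ldots,u_m\in[-B-1,B+1]$ be nodes at mutual distances at least $1$. The Lagrange weights $\ell_i=\prod_{k\ne i}u_k/(u_k-u_i)$ satisfy $|\ell_i|\le C$, and $\sum_i\ell_iQ(u_i)=Q(0)$ for every polynomial $Q$ of degree less than $m$. Define the residual
\[
R_j(t)=Z_j(t)-\sum_{i=1}^m\ell_iZ_j(t+u_ih).
\]
The first lemma says that residuals along a grid add up no faster than independent errors of size $h^\nu$. Case (a) needs only a single term, that is, $\|R_j(t)\|_2\le Ch^\nu$.

\begin{lemma}\label{lem:res}
For every $t\in\mathbb R$ and every finitely supported real sequence $(c_s)_{s\in\mathbb Z}$,
\[
\Big\|\sum_s c_sR_j(t+sh)\Big\|_2^2\le Ch^{2\nu}\sum_s c_s^2.
\]
\end{lemma}

\begin{proof}
Put $\gamma(\theta)=\sum_sc_se^{\ii s\theta}$ and $q(\theta)=1-\sum_i\ell_ie^{\ii u_i\theta}$. The derivatives of $q$ of orders $0,\ldots,m-1$ vanish at $0$, and $|q|,|q^{(m)}|\le C$. Hence $|q(\theta)|\le C\min(1,|\theta|^m)$. By \eqref{eq:spectral} with $\theta=h\omega$, and since $2m\ge2\nu+1$, the left side is at most
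\[
Ch^{2\nu}\int_{\mathbb R}|\gamma(\theta)|^2\frac{|q(\theta)|^2}{|\theta|^{2\nu+1}}\,d\theta
\le Ch^{2\nu}\int_{\mathbb R}\frac{|\gamma(\theta)|^2}{(1+|\theta|)^{2\nu+1}}\,d\theta .
\]
On each interval $[2\pi k,2\pi(k+1)]$ the integral of $|\gamma|^2$ is $2\pi\sum_sc_s^2$. Summing over $k\in\mathbb Z$ finishes the proof, as $\sum_k(1+|k|)^{-2\nu-1}<\infty$.
\end{proof}

\subsection*{S.2\quad The uniform bound}

The second lemma says that it is enough to predict each component, up to an additive constant, on an $h$-dense set.

\begin{lemma}\label{lem:unif}
Let $0<h\le1$ and $A\ge0$. Suppose that for each $j$ there are an $h$-dense set $T_j\subset[0,1]$ and a random variable $\xi_j\in L^2$ such that $\rho(Z_j(t)-\xi_j)\le Ah^\nu$ for all $t\in T_j$. Then \eqref{eq:main} holds, with $C$ depending also on $A$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:point}
\rho(Z(x))\le Ch^\nu\qquad\text{for all }x\in\Omega.
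\end{equation}
Since $\rho(Z(x))\le1$, we may assume $3mh\le\frac12$. Given $t\in[0,1]$, one of the two progressions $(t+3ih)_{i=1}^m$ and $(t-3ih)_{i=1}^m$ lies in $[0,1]$. Choose $t_i\in T_j$ within $h$ of its $i$th term. The nodes $u_i=(t_i-t)/h$ are at mutual distances at least $1$, and $|u_i|\le3m+1\le B+1$. As $\sum_i\ell_i=1$,
\[
Z_j(t)-\xi_j=R_j(t)+\sum_i\ell_i\big(Z_j(t_i)-\xi_j\big),
\]
so $\rho(Z_j(t)-\xi_j)\le Ch^\nu$ by Lemma~\ref{lem:res}. Summing over $j$ gives $\rho(Z(x)-\sum_j\xi_j)\le Ch^\nu$ for all $x\in\Omega$. At the design point $x=x_1$ this reads $\rho(\sum_j\xi_j)\le Ch^\nu$, and \eqref{eq:point} follows.

Now let $\varepsilon=Z-\hat Z$. Orthogonal projections are contractions, so \eqref{eq:holder} holds with $\varepsilon$ in place of $Z$. If $U_1,\ldots,U_N$ are centered normal variables with standard deviations at most $\tau$, then
\begin{equation}\label{eq:max}
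\big\|\max_i|U_i|\big\|_p\le\Big(\sum_i\E|U_i|^p\Big)^{1/p}\le N^{1/p}\tau\sqrt p .
\end{equation}
For $x\in[0,1)^d$ let $x^{[l]}=2^{-l}\lfloor2^lx\rfloor$, rounding each coordinate. This point takes $2^{ld}$ values and determines $x^{[l-1]}$. By continuity, for every integer $k\ge0$,
\[
\varepsilon(x)=\varepsilon(x^{[k]})+\sum_{l>k}\big(\varepsilon(x^{[l]})-\varepsilon(x^{[l-1]})\big).
\]
Enlarging $p\ge1$ by a factor of at most $2d/\alpha$, we may assume $d/p\le\alpha/2$. Applying \eqref{eq:max} to each term, we obtain
\[
\|\mathcal E\|_p\le C\sqrt p\,\Big(2^{kd/p}h^\nu+\sum_{l>k}2^{ld/p}\,2^{-l\alpha}\Big)
\le C\sqrt p\;2^{kd/p}\big(h^\nu+2^{-k\alpha}\big).
\]
Take $k=\lceil(\nu/\alpha)\log_2(1/h)\rceil$. Then $2^{-k\alpha}\le h^\nu$, and $k\le Cp$ because $p\ge\log(e/h)$. This is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
On the $j$th segment $Z(x)=Z_j(x_{(j)})-\xi_j$, where $-\xi_j$ is the sum of the other components and does not vary along the segment. So Lemma~\ref{lem:unif} applies with $A=0$.
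\end{proof}

\subsection*{S.3\quad The Latin hypercube design}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $n<2B$, apply Lemma~\ref{lem:unif} with $T_j=[0,1]$, $\xi_j=0$ and $A=(2B)^\nu$. Let $n\ge2B$. For fixed $a$, the residuals with $h=1/n$ and $u_i=am+i-\frac12$ satisfy
\[
Z\big(v_a(s)/n\big)-\sum_i\ell_iZ\big(x(s,a,i)\big)=\sum_{j=1}^dR_j\big(v_a(s)_{(j)}/n\big).
\]
The values $Z(x(s,a,i))$ are observed, and each map $s\mapsto v_a(s)_{(j)}$ permutes $T\subset\mathbb Z$. So Lemma~\ref{lem:res} gives
\begin{equation}\label{eq:sqrt}
\rho\Big(\sum_{s\in S}Z\big(v_a(s)/n\big)\Big)\le Cn^{-\nu}\sqrt{\#S}\qquad\text{for every }S\subset T.
\end{equation}

Fix $j$ and $s_0\in T$. For $0\le k\le L$, let $S_k$ consist of the $2^k$ elements of $T$ whose labels begin with the last $L-k$ digits of the label of $s_0$. Then $S_0=\{s_0\}$ and $S_L=T$, and for $k<L$ the set $S_{k+1}$ is the disjoint union of $\pi_0(S_k)$ and $\pi_1(S_k)$. Let $G_k$ be the average of $Z_j(s/n)$ over $s\in S_k$. We have
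\[
G_k-G_{k+1}=2^{-k}\sum_{s\in S_k}\Big[Z\big(v_0(s)/n\big)-\tfrac12Z\big(v_{2j-1}(s)/n\big)-\tfrac12Z\big(v_{2j}(s)/n\big)\Big],
\]
because all components other than $Z_j$ cancel in the bracket. By \eqref{eq:sqrt}, $\rho(G_k-G_{k+1})\le Cn^{-\nu}2^{-k/2}$. Summing over $k$ gives
\[
\rho\big(Z_j(s_0/n)-G_L\big)\le Cn^{-\nu}.
\]
The average $G_L$ does not depend on $s_0$, and $T/n$ is $(2B/n)$-dense in $[0,1]$. Lemma~\ref{lem:unif}, with $\xi_j=G_L$, $T_j=T/n$ and $2B/n$ in place of $h$, gives $\|\mathcal E\|_p\le Cn^{-\nu}\sqrt p$ for all $p\ge\log(en)$.
\end{proof}

\end{document}
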